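\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Transition Graph Structure of Target Class Classification from One Ordering of the Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{TCC Graph Structure from One Ordering}
\institute{}
\maketitle

\begin{abstract}
In target class classification, actions move objects from class to class, and the aim is to bring every object to one prescribed class. Aslanyan and Sahakyan described the transition graph of this process when several classifiers are available. It has a part spanned by a tree directed to the target, a part spanned by trees directed to loops, and a remainder whose clusters of cycles can be ordered acyclically. We give a short self-contained proof of their theorem. Sort the classes by the number of classes they reach, and send each class along a shortest path to the first class of the list that it reaches. This one rule produces all three parts, and the same sorting gives the acyclic ordering. The structure theorem for a single classifier follows at once.
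\end{abstract}

\section{Introduction}

Target Class Classification ({\bf TCC}) is a model in which classification is repeated \cite{AKRS,AGS,AS}. An object is classified, receives an action attached to its class, and passes to a new class. The process succeeds when the object arrives at the target class. The motivating case is a treatment regime, where the classes are states of a patient and the target is the normal state. The possible transitions form a digraph, and the ways in which the process can fail are visible in its structure.

The main result of Aslanyan and Sahakyan \cite[Theorem 2]{AS} describes this structure for several classifiers, in five points $\alpha)$--$\epsilon)$. Their proof builds on the case of one classifier. It grows a tree from the target layer by layer, does the same for loops, and follows chains in what remains. It then merges cycles, contracts them, and quotes two theorems: the digraph of strong components is acyclic, and an acyclic digraph has an acyclic ordering. We know of no other published proof. A proof assembled from the standard theory of branchings and strong components \cite{BG} has the same stages. The proof below replaces the successive constructions by one sorting of the vertices, and it quotes no theorem.

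The method is related to several known ideas. The first is the study of a digraph through its reachable sets \cite{HNC}, which also underlies the classification of states of a Markov chain \cite{KS}. Extending a finite partial order by counting the elements below each element is folklore. A second relation is with spanning forests. Agaev and Chebotarev \cite[Propositions 1 and 4]{AC} show, up to reversal of arcs, that a spanning in-forest with the fewest trees has one root in each terminal strong component. The closest argument to ours is that of Gadouleau and Kutner \cite[Lemma 2.1]{GK}. They assign each vertex of a strong digraph to the nearest of some given roots, and observe that the assignment is constant along shortest paths. Finally, the case of one classifier is essentially the classical description of functional digraphs \cite{Ha}. Our contribution is to let a single order find the roots, divide the vertices among them, separate the three parts of the graph, and order the strong components.

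Section 2 gives the definitions, the construction, and two supporting statements Q1 and Q2 with their proofs. Section 3 derives both theorems of \cite{AS}, and ends with an example and comments on the formulation.

\section{{\bf TCC} model and the ordering technique}

A classifier prescribes one transition for every class except the target. When several classifiers are available, a class may have several possible transitions. Only the set of possible transitions matters below.

\subsection{Graphs, reachable sets, supporting statements}

\subsubsection{Transition Graphs}
As in \cite{AS}, an $mcTCC$ graph (many classifiers) is a finite digraph $G$, with loops allowed and without parallel arcs, in which the target $v_0$ has no outgoing arc and every other vertex has at least one. It is an $sdTCC$ graph (simple deterministic) if every vertex other than $v_0$ has exactly one. An arc is \emph{regular} if it is not a loop. A \emph{trap} is a vertex whose only outgoing arc is a loop.

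\subsubsection{Directed Graphs}
Paths and cycles are directed and do not repeat vertices. A path may have length zero. A \emph{cycle} has at least two vertices, so it is nondegenerate in the sense of \cite{AS}. A vertex $x$ \emph{reaches} $y$ if there is a path from $x$ to $y$. The \emph{strong components} are the classes of mutual reachability, and a digraph with only one of them is \emph{strong}.

In a family of cycles, call two cycles equivalent if they are joined by a sequence of cycles of the family in which consecutive members share a vertex. The union of the cycles of an equivalence class is a \emph{cluster}.

An \emph{in-tree} is a digraph in which one vertex, the root, has no outgoing arc, while every other vertex has exactly one and reaches the root. The three graph types of \cite{AS} are:
\begin{itemize}
\item \emph{type $v_0$}: an in-tree with root $v_0$;
\item \emph{type ``loop''}: an in-tree with a loop added at the root;
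\item \emph{type ``cactus''}: an in-tree with one arc added from the root to another of its vertices. This arc and the tree path back to the root form a cycle, and the other arcs form in-trees attached to that cycle.
\end{itemize}

\subsubsection{The Ordering}
Let $G$ be an $mcTCC$ graph, and let $R(x)$ be the set of vertices that $x$ reaches, including $x$. List the vertices by nondecreasing $|R(x)|$, with $v_0$ first and other ties broken arbitrarily. This is possible because $|R(v_0)|=1$. From now on, vertices are compared by their position in the list. Put
\[
r(x)=\min R(x),\qquad d(x)=\text{the length of a shortest path from $x$ to $r(x)$}.
\]
The values of $r$ are called \emph{roots}. The \emph{block} of a root $\rho$ is the set $\{x: r(x)=\rho\}$, and its $k$-th \emph{layer} consists of its vertices with $d(x)=k$.

Choose one outgoing arc at every vertex $x\ne v_0$. If $x\neq r(x)$, take the first arc of a shortest path to $r(x)$. If $x=r(x)$, take any outgoing arc, regular if possible. Borrowing the terms of \cite{AS}, we call the chosen arcs \emph{real} and the others \emph{virtual}.

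\medskip\noindent
{\bf Q1.} \emph{Let $y\in R(x)$. Then}
\begin{itemize}
\item[(a)] \emph{$r(y)\ge r(x)$, with equality if $y$ reaches $r(x)$;}
\item[(b)] \emph{if $y$ does not reach $x$, then $|R(y)|<|R(x)|$, and so $y<x$.}
\end{itemize}

\begin{proof}
We have $R(y)\subseteq R(x)$. For (a), compare the least elements of the two sets. For (b), note that $x\in R(x)\setminus R(y)$. \qed
\end{proof}

\noindent
{\bf Q2.} \emph{No real arc leaves a block. The real arcs of the block of $\rho$ form a spanning in-tree of shortest paths to $\rho$, together with one arc out of $\rho$ if $\rho\ne v_0$. This graph has type $v_0$ if $\rho=v_0$, type ``loop'' if $\rho$ is a trap, and type ``cactus'' otherwise.}

\begin{proof}
Let $r(x)=\rho$. By Q1(a), every path from $x$ to $\rho$ lies in the block. So the block contains $\rho$, and the real arc of a vertex $x\ne\rho$ stays in the block and lowers $d$ by one. This gives the in-tree. If $\rho y$ is an arc, then $y\ge\min R(\rho)=\rho$. Hence $y$ reaches $\rho$ by Q1(b), and lies in the block by Q1(a). The real arc out of $\rho$ is a loop exactly when $\rho$ is a trap. \qed
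\end{proof}

\section{$TCC$ Graph Structure}

For one classifier and no loops, the structure was found in \cite{AKRS,AGS}, and is recalled as T1 and T2 in \cite{AS}. The component of $v_0$ is an in-tree, and every other connected component has type ``cactus''. Theorem 1 of \cite{AS} extends this to loops.

\begin{theorem}[Aslanyan and Sahakyan]\label{one}
An $sdTCC$ graph has one connected component of type $v_0$ and one of type ``loop'' for each loop. Its other connected components have type ``cactus''.
\end{theorem}

\begin{proof}
Every arc is real, so this is Q2. \qed
\end{proof}

Now let $G$ be any $mcTCC$ graph. Let $G_0$ be induced by the vertices that reach $v_0$, let $G_l$ be induced by the remaining vertices that reach a trap, and let $H=G-G_0-G_l$. Both $G_l$ and $H$ may be empty. In \cite{AS} the assertions of the main theorem are made in the course of its proof. We collect them under the same letters.

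\begin{theorem}[Aslanyan and Sahakyan]\label{many}
Every $mcTCC$ graph has the following structure.
\begin{itemize}
\item[$\alpha)$] The vertices of $G_0$ form a block, and no arc enters it from outside. Its real arcs form a spanning in-tree of shortest paths to $v_0$. An arc $uv$ within the block descends at most one layer. If it ascends, it closes a cycle with the tree arcs exactly when the tree path from $v$ to the root passes through $u$.

\item[$\beta)$] $G_l$ splits into blocks, one for each trap. Each is spanned by a real graph of type ``loop'', whose tree and layers behave as in $\alpha)$. An arc leaving such a block ends in the block of a later trap or in $H$. An isolated loop is a connected component and a block by itself. No block of $G_0$ or $G_l$ with more than one vertex induces a strong subgraph. Deleting the loops at vertices other than traps does not affect the construction.

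\item[$\gamma)$] No arc leaves $H$, and every vertex of $H$ has a regular outgoing arc. Start at any vertex $x$ of $H$ and follow regular arcs, chosen arbitrarily. Some vertex is repeated, and at the first repeated vertex $z$ the chain consists of a cycle of $H$ and a path from $x$ to $z$ meeting this cycle only in $z$. Moreover, the real arcs split $H$ into graphs of type ``cactus''.

\item[$\delta)$] The clusters of any family of cycles of $H$ are vertex-disjoint and strong. For the family of all cycles of $H$, their vertex sets are exactly the strong components of $H$ with more than one vertex.

\item[$\epsilon)$] The strong components of $H$ can be ordered so that every arc between different components goes forward. In particular, the one-vertex components can be labelled $\theta^1,\ldots,\theta^l$ and the others $\theta_1,\ldots,\theta_k$ so that, for $i\neq j$, an arc from $\theta^j$ to $\theta^i$ or from $\theta_j$ to $\theta_i$ exists only if $j<i$.
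\end{itemize}
\end{theorem}

\begin{proof}
The vertices with $|R(x)|=1$ are $v_0$ and the traps, so the list begins with them. Therefore $x$ lies in $G_0$, $G_l$ or $H$ according as $r(x)$ is $v_0$, a trap, or a later vertex. By Q1(a), $r$ never decreases along an arc. This gives all the assertions on arcs entering or leaving the parts and blocks, and Q2 gives all the assertions on the graphs formed by real arcs. We check the rest.

$\alpha)$ For an arc $uv$ within any block, $d(u)\le d(v)+1$. The vertices that $v$ reaches by tree arcs are those of its tree path to the root, which gives the criterion for a cycle.

$\beta)$ The preceding argument covers these blocks too. An isolated loop is a trap that no other vertex reaches. A block of $G_0$ or $G_l$ with several vertices is not strong, since its root reaches only itself. Loops at vertices other than traps are virtual, and affect neither reachability nor distance.

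$\gamma)$ A vertex of $H$ is neither $v_0$ nor a trap, so it has a regular outgoing arc. The chain thus continues inside the finite graph $H$ until some vertex $z$ repeats. Cutting it at the first visit to $z$ gives the path and the cycle.

$\delta)$ Cycles that share a vertex are equivalent, so clusters are disjoint. One can travel between any two vertices of a cluster by going round consecutive cycles. Hence a cluster is strong, and lies in a strong component with more than one vertex. Conversely, let $x\neq y$ lie in one strong component of $H$, and take a path from $x$ to $y$. For each arc $uv$ of this path, $v$ reaches $u$ by way of $y$ and $x$, so $uv$ lies on a cycle. The cycles of consecutive arcs meet. Thus $x$ and $y$ lie in one cluster of the family of all cycles.

$\epsilon)$ Since no arc leaves $H$, its vertices reach the same vertices in $H$ as in $G$. The set $R(x)$ is constant on a strong component, and by Q1(b) its size drops along every arc between different components. Order the components by nonincreasing $|R(x)|$. The two labellings are subsequences of this order. \qed
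\end{proof}

It is also stated in \cite{AS} that several kinds of virtual arcs can occur, but need not. They need not, because an $sdTCC$ graph has none. The following graph, with its vertices already sorted, has every kind.

\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|cccccccc}
$x$ & $v_0$ & $t$ & $p$ & $q$ & $u$ & $a$ & $b$ & $c$\\
\hline
arcs to & -- & $t$ & $q$ & $p$ & $t,p$ & $v_0,b,c$ & $v_0,c$ & $a,b,u$\\
$|R(x)|$ & 1 & 1 & 2 & 2 & 4 & 8 & 8 & 8\\
$r(x)$ & $v_0$ & $t$ & $p$ & $p$ & $t$ & $v_0$ & $v_0$ & $v_0$\\
real arc to & -- & $t$ & $q$ & $p$ & $t$ & $v_0$ & $v_0$ & $a$
\end{tabular}
\end{center}

The virtual arc $cb$ descends a layer, and $ab$ stays in its layer. The arcs $ac$ and $bc$ ascend, and only $ac$ closes a cycle with the tree. An object can circulate on that cycle forever, although both of its vertices reach the target. The arc $cu$ leaves $G_0$, and $up$ leaves $G_l$.

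Three passages of \cite{AS} admit a stronger reading than the one in Theorem~\ref{many}. In each case the stronger reading is false.
\begin{enumerate}
\item In $\alpha)$, the descending arcs outside the tree are said to be excluded. They are left out of the tree, but they may exist in $G$, as $cb$ shows.
\item In $\delta)$, the cycles are those produced by the chains of $\gamma)$. If all chains are allowed, all cycles of $H$ arise. If only one chain is fixed for each starting vertex, the first sentence of $\delta)$ applies, but the clusters need not be whole strong components. For instance, in $a\leftrightarrow b\leftrightarrow c\leftrightarrow e$ the chains may use only $a\leftrightarrow b$ and $c\leftrightarrow e$.
\item In $\epsilon)$, each of the two lists is ordered separately. Writing one after the other need not give an acyclic ordering. For $H$ equal to $a\leftrightarrow b\to c\to p\leftrightarrow q$, the component $\{c\}$ must stand between the two clusters.
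\end{enumerate}

\section{Conclusion}

The structure of a $TCC$ graph with many classifiers follows from sorting the classes and from the inclusion $R(y)\subseteq R(x)$ for $y\in R(x)$. The target tree, the loop trees and the cacti come from one construction, and differ only in the arc that leaves the root. The acyclic ordering needs no contraction, no proof that the contracted graph is acyclic, and no removal of sources or depth-first search. The deterministic theorem is not used. What we retain from \cite{AS} are two immediate observations: a chain in a finite graph repeats a vertex, and intersecting cycles form a strong graph.

In applied terms, the real arcs combine the available classifiers into one policy. By $\alpha)$, this policy brings to the target every class that any combination of them can bring there, and does so in the fewest steps. The other classes, those of $G_l$ and $H$, cannot be brought to the target without new transitions.

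\begin{thebibliography}{9}

\bibitem{AC}
Agaev, R., Chebotarev, P.: The matrix of maximum out forests of a digraph and its applications. Automation and Remote Control \textbf{61}(9), 1424--1450 (2000). arXiv:math/0602059

\bibitem{AKRS}
Aslanyan, L., Krasnoproshin, V., Ryazanov, V., Sahakyan, H.: Logical-combinatorial approaches in dynamic recognition problems. Mathematical Problems of Computer Science \textbf{54}, 96--107 (2020). arXiv:2101.11066

\bibitem{AGS}
Aslanyan, L., Gishyan, K., Sahakyan, H.: Deterministic recursion in target class classification. In: 13th Conference on Data Analysis Methods for Software Systems, Vilnius University Proceedings \textbf{31} (2022)

\bibitem{AS}
Aslanyan, L., Sahakyan, H.: Transition graph properties of target class classification. arXiv:2403.15167 (2024)

\bibitem{BG}
Bang-Jensen, J., Gutin, G. (eds.): Classes of Directed Graphs. Springer, Cham (2018)

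\bibitem{GK}
Gadouleau, M., Kutner, D.C.: Generalising the maximum independent set algorithm via Boolean networks. arXiv:2403.17658 (2024)

\bibitem{Ha}
Harary, F.: The number of functional digraphs. Mathematische Annalen \textbf{138}, 203--210 (1959)

\bibitem{HNC}
Harary, F., Norman, R.Z., Cartwright, D.: Structural Models: An Introduction to the Theory of Directed Graphs. Wiley, New York (1965)

\bibitem{KS}
Kemeny, J.G., Snell, J.L.: Finite Markov Chains. Van Nostrand, Princeton (1960)

\end{thebibliography}
\end{document}
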